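# The Size and Strength of Natural-Space Formulations for Two-Echelon Lot Sizing

Claude

*Autonomous unpublished manuscript*

We study how large a class of valid inequalities in the order and setup variables must be to reduce the duality gap of $n$-period two-echelon uncapacitated lot sizing (2-ULS) to $\varepsilon$ for all nonnegative setup and unit costs. The class may depend arbitrarily on the demands, and the multicommodity formulation is included at no charge. For integer demands with total at most $2^b$, we show that the worst-case number of inequalities is $r^{2n}$, where $r$ equals $\min\{1/\varepsilon,\sqrt{b/\varepsilon}\}$ up to a factor $O(\log n)$. This holds for small $\varepsilon$, $b\ge2\log_2(1/\varepsilon)$, and $n\ge(b/\varepsilon)^5$. Our lower bound implies that every class with $2^{O(n)}$ members leaves a worst-case gap bounded away from zero, although such a class is exact for one echelon. In addition, we settle the three-period convex hull conjecture of Zhang, Küçükyavuz, and Yaman. It is true if the second echelon has positive demand in the first period, and it can fail otherwise.

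*Subject classifications:* lot sizing; valid inequalities; duality gap; formulation size.

## 1. Introduction

A firm that replenishes a store through a warehouse must coordinate the orders of both facilities. This two-echelon structure is often one part of a larger planning model, which is solved by branch and cut. A class of cuts derived for it should therefore be strong for every objective function. We ask how much strength a class of a given size can provide.

For the single-echelon problem of Wagner and Whitin (1958), the answer is known. Krarup and Bilde (1977) give a tight facility location formulation. Barany et al. (1984) obtain the convex hull in the natural variables from fewer than $2^{n+1}$ $(\ell,S)$ inequalities, each indexed by a period and a subset of periods.

For facilities in series with demand at the last echelon, Zangwill (1969) gives a dynamic program, and Melo and Wolsey (2010) give a compact tight extended formulation for two echelons. Zhang et al. (2012) allow demand at both echelons. They give a tight extended formulation and introduce the *two-echelon inequalities*, which are indexed by two periods and three subsets. Like the dicut collection inequalities of Rardin and Wolsey (1993), these are implied by the multicommodity (MC) formulation. Zhang et al. find that both relaxations are very strong on their uncapacitated test problems, but that neither is tight for $n=4$. They conjecture that their inequalities suffice for $n=3$. Zhao and Zhang (2020) give more general inequalities and improved algorithms, and prove NP-hardness when the number of echelons is part of the input. To our knowledge, no earlier work limits the gap that an arbitrary class of inequalities for 2-ULS can guarantee in terms of its size.

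Bounds of this kind exist for other problems. Kaibel and Weltge (2015) use *hiding sets*, which are sets of infeasible points no two of which can be cut off by one valid inequality. Kolliopoulos and Moysoglou (2013) and Faenza and Sanità (2015) use similar arguments for approximate formulations of capacitated facility location and knapsack, respectively. Our lower bound follows this strategy. Faenza and Sanità also show, by rounding coefficients, that $(O(\varepsilon^{-1}\log(p/\varepsilon)))^p$ inequalities approximate any down-monotone polytope in $\mathbb R^p$. Our upper bound begins with such a rounding, which by itself would give the exponent $4n$.

In §2, we construct hiding sets inside the MC relaxation. In §3, we give a class of inequalities whose size matches the resulting bound up to logarithmic factors in the base. We combine the two in §4 to obtain the trade-off between size, gap, and magnitude of the demands over long horizons. In §5, we resolve the three-period conjecture.

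### 1.1. Mathematical Model

Write $[i,j]=\{i,\dots,j\}$. For echelon $i$ and period $t$, let $d^i_t\ge0$ be the demand, $x^i_t$ the order quantity, and $y^i_t$ the setup variable. Put $d^i_{tu}=\sum_{j=t}^ud^i_j$. The set $\mathcal S$ of *plans* consists of the vectors $(x,y)$ with binary $y$ such that, for $t\in[1,n]$,

$$\sum_{j=1}^nx^1_j=d^1_{1n}+d^2_{1n},\qquad\sum_{j=1}^nx^2_j=d^2_{1n},\tag{1}$$

$$\sum_{j=1}^tx^2_j\ge d^2_{1t},\tag{2}$$

$$\sum_{j=1}^tx^1_j\ge\sum_{j=1}^tx^2_j+d^1_{1t},\tag{3}$$

$$0\le x^1_t\le(d^1_{tn}+d^2_{tn})y^1_t,\qquad0\le x^2_t\le d^2_{tn}y^2_t.\tag{4}$$

We minimize $fy+cx$, where $f,c\ge0$, and denote the optimal value by $z^*$. This is the objective that Zhang et al. (2012) use after eliminating the stocks and dropping a constant. Our lower-bound instances need no holding costs, so the constant is zero for them.

The MC relaxation $\mathcal M$ consists of the vectors $(x,y)$ with $0\le y\le1$ for which there are $z^{ij}_{ut}$, $1\le i\le j\le2$, $1\le u\le t\le n$, satisfying

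$$\sum_{u=1}^tz^{ij}_{ut}=d^j_t,\qquad0\le z^{ij}_{ut}\le d^j_ty^i_u,\qquad x^i_u=\sum_{j\ge i}\sum_{t\ge u}z^{ij}_{ut},\tag{5}$$

$$\sum_{u=1}^vz^{12}_{ut}\ge\sum_{u=1}^vz^{22}_{ut}\qquad1\le v\le t\le n.\tag{6}$$

Fix the demands, and let $\mathcal F$ be a family of linear inequalities in $(x,y)$ that are valid for $\mathcal S$. Let $z_{\mathcal F}$ be the minimum cost of a point of $\mathcal M$ that satisfies $\mathcal F$. Define

$$\operatorname{gap}(\mathcal F)=\sup\{(z^*-z_{\mathcal F})/z^*:\ f,c\ge0,\ z^*>0\}.$$

Note that $\mathcal F$ is the whole class from which cuts are drawn. Its size is not the number of cuts added in one run of an algorithm.

We use the standard fact that some optimal plan places an order only when the entering stock at that echelon is zero, and has no unused setups (Zangwill 1968; Zhang et al. 2012, §2). We call such a plan a *tree plan*. It supplies each positive demand along a single path. If $d^1=0$, then each of its orders supplies a run of consecutive positive demands, and every first-echelon run is a union of second-echelon runs.

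## 2. Lower Bound

In this section, we prove the following theorem.

**Theorem 1.** *Let $J\ge2$ be an integer, $K=4J+4$, $n\ge17J$, and $0<\theta\le1/2$. Given $a_1,\dots,a_K>0$, put*

$$\Lambda=K+2\sum_{i<j}a_i/a_j.$$

*There is an $n$-period demand vector whose positive entries are $a_1,\dots,a_K$, all at the second echelon, such that every family $\mathcal F$ of valid inequalities with*

$$|\mathcal F|<(J^{1-\theta}/2)^{2n}\,n^{-36J}\tag{7}$$

*has $\operatorname{gap}(\mathcal F)>\theta/(6\Lambda)$.*

Almost every order will receive one of $J$ labels, which prescribes the demands it should supply. A parity conflict makes every plan pay a penalty, and a fractional point avoids part of it. When the points of two very different labelings are averaged, orders can trade quantities and the conflict disappears. Hence no valid inequality cuts off both points.

### 2.1. Construction

We divide the horizon into consecutive *stages* $0,\dots,K-1$. Demand $a_{\sigma+1}$ occurs in the last period of stage $\sigma$. Let $D_e=a_1+\dots+a_e$, with $D_0=0$.

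An *order* is a pair consisting of an echelon and a period. Some orders receive a *target*. An order in stage $\sigma$ with target $e$ has the *nominal interval* $[\sigma+1,e]$ of demands, and we view it as an arc from node $\sigma$ to node $e$. Orders without a target are *closed*.

For $j\in[0,2J-1]$ and $r\in\{0,1\}$, define the nodes

$$M_j=2+j,\qquad B_r=2J+2+r,\qquad E_j=2J+4+j.$$

Let $R=\lfloor(n-1-14J)/(2J)\rfloor\ge1$. The stages are as follows.

| Stage | Periods and orders |
|---|---|
| $0$ | Period 1, with an *opening order* at each echelon with target $1$, followed by group 0 |
| $1$ | Group 1 |
| $M_j$ | Two periods, whose second-echelon orders are *first bridges* with targets $B_0,B_1$ |
| $B_r$ | $2J$ periods, whose second-echelon orders are *second bridges* with targets $E_0,\dots,E_{2J-1}$ |
| $E_j$ | One period, with a *final order* at each echelon with target $K$ |

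*Group* $s\in\{0,1\}$ consists of three consecutive parts:

1. $J$ periods, each with a *fixed* first-echelon order;
2. $JR$ periods, each with a *free* order at both echelons;
3. $J$ periods, each with a *fixed* second-echelon order.

This uses $1+14J+2JR$ periods. Any remaining periods are placed at the end and have only closed orders.

All congruences below are modulo 2. Each order of group $s$ has a *label* $j\in[0,2J-1]$ with $j\equiv s$. Its target is $E_j$ at the first echelon and $M_j$ at the second. At each echelon, the fixed orders carry every label once, in increasing order within each group. A *labeling* $\pi$ assigns labels to the $4JR$ free orders so that every label is used $R$ times at each echelon. The demands, and hence $\mathcal S$ and $\mathcal M$, do not depend on $\pi$.

A first bridge $(M_j,B_r)$ is *heavy* if $j\not\equiv r$. A second bridge $(B_r,E_j)$ is *heavy* if $j\equiv r$. The other $4J$ bridges are *light*.

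Put $\delta=2\theta/5\le1/5$ and $\tau=1/(10JR)$. We define a point $p_\pi$ whose setup variables, called *weights*, are as follows.

| Order | Opening | Fixed | Free | Heavy | Light | Final | Closed |
|---|---|---|---|---|---|---|---|
| Weight | $\frac12$ | $\frac2{5J}$ | $\tau$ | $\frac{1+\delta}{4J}$ | $\frac{1-\delta}{4J}$ | $\frac1{2J}$ | $0$ |

An order $(\sigma,e)$ with weight $y$ has quantity $y(D_e-D_\sigma)$, and closed orders have quantity zero. At each echelon, each label has total weight $1/(2J)$. Each group has weight $1/2$, of which $1/10$ is on free orders. It follows that the weights at each echelon form a unit flow from node $0$ to node $K$.

**Lemma 2.** *For every labeling $\pi$, we have $p_\pi\in\mathcal M$.*

*Proof.* Let an order with weight $y$ carry $ya_i$ units of each demand $i$ in its nominal interval. The unit-flow property gives (5). To check (6), note that within either group, the cumulative first-echelon weight is never below the cumulative second-echelon weight. We consider three cases.

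- Demand $1$ is carried by the two simultaneous opening orders and by group 0, so (6) holds.
- A demand $i\in[2,E_0]$ is carried by all first-echelon group orders. Hence (6) holds through stage 1, by the end of which the first echelon has ordered all of $a_i$.
- A demand $i>E_0$ is carried by the same final periods at both echelons. Its remainder is carried by group orders at the first echelon and by second bridges, which come later, at the second. □

### 2.2. Costs

**Lemma 3.** *For every labeling $\pi$, there are costs $f,c\ge0$ under which $z^*\ge2\Lambda+1$ and $p_\pi$ costs $2\Lambda+1-\delta$.*

*Proof.* We price the demands as in the dual of the facility location formulation. Let

$$\gamma_e=\sum_{i>e}2/a_i,\qquad w_i=1+a_i\gamma_i.$$

Then $\sum_iw_i=\Lambda$. Moreover, $w_i-\gamma_ea_i\ge1$ for $i\le e$, and $\gamma_ea_i-w_i\ge1$ for $i>e$.

Give an order $(\sigma,e)$ the unit cost $\gamma_e$ and the setup cost $\sum_{i=\sigma+1}^e(w_i-\gamma_ea_i)$. If it supplies the set of demands $I\subseteq[\sigma+1,K]$, then it costs

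$$\sum_{i\in I}w_i+\sum_{i\in[\sigma+1,e]\setminus I}(w_i-\gamma_ea_i)+\sum_{i\in I:\,i>e}(\gamma_ea_i-w_i).\tag{8}$$

This equals $\sum_{i\in I}w_i$ when $I$ is the nominal interval, and is larger by at least 1 otherwise. Finally, add a surcharge of 1 to the setup cost of each light bridge. Give closed orders the setup cost $2\Lambda+1$ and unit cost zero.

In $p_\pi$, the nominal intervals cover each demand with weight one at each echelon. The light bridges have total weight $1-\delta$. Thus $p_\pi$ costs $2\Lambda+1-\delta$.

Suppose that a tree plan costs less than $2\Lambda+1$. It uses no closed order. By (8), each of its orders supplies exactly its nominal interval, and it uses no light bridge. Apart from a possible opening arc, its orders at the two echelons form paths

$$s\to E_j\to K\qquad\text{and}\qquad s'\to M_i\to B_r\to E_{j'}\to K,$$

where $j\equiv s$ and $i\equiv s'$. First-echelon runs are unions of second-echelon runs, so $j=j'$, and $s=1$ implies $s'=1$. Conversely, if $s'=1$, then the second echelon orders in period 1. The first echelon must do so as well, and $s=1$. Hence $i\equiv j$. However, both bridges are heavy, so $i\not\equiv r$ and $j\equiv r$. This is a contradiction. □

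### 2.3. Midpoints

**Lemma 4.** *If labelings $\pi$ and $\pi'$ differ on $h\ge4\theta JR$ free orders, then $(p_\pi+p_{\pi'})/2\in\operatorname{conv}(\mathcal S)$.*

*Proof.* We construct a random plan whose mean is the midpoint. Let $Q^1_j=D_{E_j}$ and $Q^2_j=D_{M_j}$, and let $s(o)$ be the group of order $o$.

For echelon $i$, form a matrix $\mu^i$ with a row for each group order and a column for each label. Put half of each order's weight at its label under $\pi$ and half at its label under $\pi'$. Then

(a) each row sums to the weight of its order;

(b) each column sums to $1/(2J)$;

(c) $\sum_j\mu^i(o,j)(Q^i_j-D_{s(o)})$ is the quantity of $o$ at the midpoint.

Call an entry $(o,j)$ *crossed* if $j\not\equiv s(o)$. Initially, all crossed entries are zero.

*Step 1: Exchanges.* Put $\xi=\delta/(2h)\le\tau/2$. Consider a free order $o$ at echelon $i$ with two different labels $j<j'$. Because $j'\ge j+2$, there is $\lambda\in(0,1)$ with

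$$Q^i_{j+1}=\lambda Q^i_j+(1-\lambda)Q^i_{j'}.$$

In row $o$, add $-\lambda\xi$, $\xi$, and $-(1-\lambda)\xi$ to columns $j$, $j+1$, and $j'$, respectively. Make the opposite changes in the row of the fixed order with label $j+1$, which belongs to the other group. This preserves (a)–(c) and creates crossed mass $2\xi$.

Perform all $h$ exchanges. Free rows remain nonnegative because $\xi\le\tau/2$. At each echelon, at most $2R$ free orders have a given label under $\pi$ or $\pi'$. Hence a fixed order loses at most $2R\xi\le1/(10J)$ from its original entry, which remains positive. For the same reason, column $j$ receives crossed mass at most $2R\xi$ from exchanges with lower label $j-1$, and at most $2R\xi$ from exchanges in which $j$ is one of the two labels. Its crossed mass is therefore at most $1/(5J)$, which is less than the weight of a heavy bridge.

Let $\delta_i$ be the total crossed mass in $\mu^i$. Then $\delta_1+\delta_2=\delta$.

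*Step 2: Bridges.* Split column $j$ of $\mu^1$ between the two second bridges entering $E_j$, so that each receives its weight and all crossed mass goes to the heavy one. This defines a random first-echelon group order $u$ together with a second bridge $(B_r,E_j)$. We have $s(u)\ne r$ exactly when the entry is crossed or the bridge is light. Thus

$$\Pr[s(u)\ne r]=\delta_1+(1-\delta)/2.$$

In the same way, split each column $j'$ of $\mu^2$ between the first bridges leaving $M_{j'}$. This defines a random second-echelon group order $v$ together with a first bridge $(M_{j'},B_{r'})$. Now $s(v)=r'$ exactly when the entry is crossed or the bridge is light. Thus

$$\Pr[s(v)\ne r']=1-\delta_2-(1-\delta)/2=\delta_1+(1-\delta)/2.$$

The bits $s(u),r,s(v),r'$ are all uniformly distributed. Therefore $(s(u),r)$ and $(s(v),r')$ have the same distribution. Each of its four values has probability at least $(1-\delta)/4\ge1/5$.

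*Step 3: Coupling.* The free orders of a group have weight $1/10$ at each echelon. Hence, given any of the four values, each of $u$ and $v$ is free with probability at most $1/2$. We can therefore couple the two experiments so that $s(u)=s(v)=s$, $r=r'$, and $u$ and $v$ are never both free. By the layout of a group, $u$ then precedes $v$.

For each outcome, use both opening orders if $s=1$. Let $u$ order $D_{E_j}-D_s$, and let $v$ order $D_{M_{j'}}-D_s$. Also use the two selected bridges and both final orders of stage $E_j$. Opening orders, bridges, and final orders take their nominal quantities. Each echelon then orders every demand on time, and the first echelon orders it no later than the second. So the outcome is a plan.

By (a) and (c), the mean of this plan agrees with the midpoint on all group orders. Every other order is used with probability equal to its weight, always with its nominal quantity. Hence the mean is the midpoint. □

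### 2.4. Proof of Theorem 1

Words of length $JR$ over $J$ labels have at most $n^J$ different frequency vectors, and the balanced vector is the most common. There are two groups and two echelons, so there are at least $J^{4JR}n^{-4J}$ labelings.

At most $2^{4JR}J^{4\theta JR}$ labelings differ from a given one on fewer than $4\theta JR$ orders. The greedy argument of Gilbert (1952) therefore gives at least

$$(J^{1-\theta}/2)^{4JR}n^{-4J}$$

labelings, any two of which satisfy the hypothesis of Lemma 4. Because $0\le2n-4JR\le32J$ and $J\le n$, this number is at least the right-hand side of (7).

An inequality violated by two points is violated by their midpoint. By Lemma 4, each member of $\mathcal F$ thus cuts off at most one of the selected points, and some $p_\pi$ satisfies all of $\mathcal F$. By Lemmas 2 and 3, and because $\Lambda\ge12$,

$$\operatorname{gap}(\mathcal F)\ge\frac{\delta}{2\Lambda+1}>\frac{\theta}{6\Lambda}.\qquad\square$$

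Note that the zero demands are not essential. Insert a new first period with zero setup costs and unit costs $(2\Lambda+1)/\min_ia_i$. A tree plan that uses this period costs at least $2\Lambda+1$, so Lemma 3 still holds. Now increase all demands at both echelons by sufficiently small amounts. This does not decrease $z^*$. In every point and plan above, set up both orders of the new period and let them supply the increments. Lemmas 2 and 4 remain valid, and the cost of $p_\pi$ rises arbitrarily little. The same bounds therefore hold for an $(n+1)$-period instance with all demands positive.

## 3. Upper Bound

Next we construct a family with a prescribed gap. Demands may occur at both echelons.

**Theorem 5.** *Suppose that the demands are integers with total $\Delta\ge1$ and that $K$ of them are positive. For $0<\varepsilon\le1$, put $L_1=\ln(8K/\varepsilon)$, $L_2=\ln(8\Delta/\varepsilon)$, and*

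$$H=2+\min\left\{\frac{5L_1}{\varepsilon},\,12\sqrt{\frac{L_1L_2}{\varepsilon}}\right\},\qquad G=\left(2+\frac{5L_1}{\varepsilon}\right)\left(2+\frac{5L_2}{\varepsilon}\right).$$

*There is a family $\mathcal F$ of at most $H^{2n}(n+1)^{2G^2}$ valid inequalities such that every nonnegative point satisfying $\mathcal F$ costs at least $(1-\varepsilon)z^*$, for all $f,c\ge0$. In particular, $\operatorname{gap}(\mathcal F)\le\varepsilon$.*

### 3.1. Menus of Costs

Let $\eta=\varepsilon/4$. The *setup grid* consists of zero and the powers of $1+\eta$ between $\eta/(2K)$ and 1. The *unit grid* consists of zero and the powers of $1+\eta$ between $\eta/(2\Delta)$ and 1. Because $\ln(1+\eta)\ge\varepsilon/5$, their sizes are at most $2+5L_1/\varepsilon$ and $2+5L_2/\varepsilon$. So there are at most $G$ *grid pairs* $(f,c)$. A *menu* is a nonempty set of grid pairs.

The next lemma is a relative-error version of the classical square-root bound for approximating a convex curve by a polygon (see Dudley 1974, and Magnanti and Stratila 2004 for approximations of concave costs).

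**Lemma 6.** *Every menu $X$ has a subset $Y(X)$ of at most $H$ pairs such that, for each $(f,c)\in X$, some convex combination of $Y(X)$ is componentwise at most $(1+\eta)(f,c)$.*

*Proof.* For $q\ge0$, let $\varphi_X(q)=\min\{f+cq:(f,c)\in X\}$. It suffices to find $Y\subseteq X$ with $\varphi_Y\le(1+\eta)\varphi_X$. Indeed, if $(1+\eta)(f,c)\notin\operatorname{conv}(Y)+\mathbb R^2_+$, then strict separation gives $q\ge0$ with $(1+\eta)(f+cq)<\varphi_Y(q)$, a contradiction.

List the pieces of $\varphi_X$ from left to right as $(f_j,c_j)$, $j\in[1,p]$. Their intercepts increase strictly, so $p\le2+5L_1/\varepsilon$. Taking all pieces gives the first bound in $H$.

For the second bound, we may assume that $p\ge2$. Piece $j\ge2$ begins at

$$q_j=\frac{f_j-f_{j-1}}{c_{j-1}-c_j},\qquad\text{where}\quad\frac{\eta^2}{2K}\le q_j\le\frac{2\Delta}{\eta^2}.$$

Since $K\le\Delta$, we have $\ln(q_p/q_2)\le4L_2$. Also, $\ln(f_p/f_2)\le L_1$. Put

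$$\alpha=\sqrt{\eta L_1/(8L_2)}\le1,\qquad\beta=\sqrt{2\eta L_2/L_1}.$$

Classify the pieces $j\ge2$ by the two integers $\lfloor\ln(f_j/f_2)/\alpha\rfloor$ and $\lfloor\ln(q_j/q_2)/\beta\rfloor$. Both are nondecreasing in $j$, so there are at most $1+L_1/\alpha+4L_2/\beta$ classes. Let $Y$ consist of piece 1 and the last piece of each class. Then $|Y|\le2+12\sqrt{L_1L_2/\varepsilon}$.

Suppose that $q$ lies on an omitted piece $j$, and let $j'$ be the last piece of its class. Then $e^{-\beta}q_{j'}\le q\le q_{j'}$. Line $j'$ exceeds line $j$ by $f_{j'}-f_j$ at zero, and does not exceed it at $q_{j'}$. Hence its excess at $q$ is at most

$$(f_{j'}-f_j)(1-q/q_{j'})\le f_j(e^\alpha-1)\beta\le2\alpha\beta f_j=\eta f_j\le\eta\varphi_X(q).\qquad\square$$

We fix one choice of $Y(X)$ for each menu $X$.

### 3.2. Proof of Theorem 5

Consider costs $f,c\ge0$. If $z^*=0$, there is nothing to prove, so scale them to have $z^*=1$.

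*Step 1: Rounding.* Replace setup costs below $\eta/(2K)$ and unit costs below $\eta/(2\Delta)$ by zero. Replace coefficients above 1 by 1, and round the others up to their grids. The result satisfies $(\hat f,\hat c)\le(1+\eta)(f,c)$.

A tree plan is integral, has at most $2K$ setups, and has total order quantity at most $2\Delta$. If it pays a coefficient that was reduced to 1, its rounded cost is at least 1. Otherwise, rounding lowers its cost by at most $2\eta$. Hence every plan has rounded cost at least $1-2\eta$.

*Step 2: Records.* Call a period a *first-echelon record* if its rounded first-echelon pair has not occurred earlier at that echelon. These records divide the horizon into at most $G$ *epochs*, each beginning with a record. Call a period a *second-echelon record* if its rounded second-echelon pair has not occurred earlier at that echelon in the same epoch.

Let $X^1_t$ be the set of first-echelon pairs in periods $[1,t]$. Let $X^2_t$ be the set of second-echelon pairs from the start of the epoch of $t$ through $t$. The *menu system* $(X^i_t)$ is determined by the record period, if any, of each grid pair at the first echelon and in each epoch at the second. Thus at most $(n+1)^{G+G^2}$ menu systems arise over all cost vectors.

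*Step 3: Validity.* We claim that, for any selection of pairs $(\tilde f^i_t,\tilde c^i_t)\in X^i_t$, the inequality

$$\tilde fy+\tilde cx\ge1-2\eta\tag{9}$$

is valid. Given a plan, move each order to the record of its selected pair, staying within the epoch at the second echelon. Merge orders that meet. No order is delayed, so (1) and (2) still hold.

To verify (3) at $t$, let $\bar t$ be the last period of its epoch. Every old first-echelon order through $\bar t$ now occurs no later than the start of this epoch. Every new second-echelon order through $t$ comes from old orders through $\bar t$. Hence the old constraint (3) at $\bar t$ implies the new one at $t$. The upper bounds in (4) follow from (1)–(3) wherever there is a setup.

The result is a plan whose rounded cost is at most the left-hand side of (9). Step 1 proves the claim.

*Step 4: The family.* Let $\mathcal F$ contain (9) for every menu system that arises and every selection from the sets $Y(X^i_t)$. This family is independent of the costs and has the stated size.

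For the given costs, select each pair at random with the convex weights that Lemma 6 provides for $(\hat f^i_t,\hat c^i_t)\in X^i_t$. Every outcome belongs to $\mathcal F$, and the mean coefficient vector is at most $(1+\eta)^2(f,c)$. Therefore every nonnegative point satisfying $\mathcal F$ has

$$fy+cx\ge\frac{1-2\eta}{(1+\eta)^2}\ge1-4\eta=1-\varepsilon.\qquad\square$$

## 4. Trade-Off Between Size and Strength

Let $N(n,b,\varepsilon)$ be the least $N$ such that every $n$-period integer demand vector with total at most $2^b$ has a family of at most $N$ valid inequalities with gap at most $\varepsilon$.

**Theorem 7.** *There are absolute constants $\varepsilon_0,C_1,C_2>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $b\ge2\log_2(1/\varepsilon)$, and $n\ge(b/\varepsilon)^5$, then*

$$\left(\frac{C_1\rho}{\ln(1/\varepsilon)}\right)^{2n}\le N(n,b,\varepsilon)\le(C_2\,\rho\ln n)^{2n},\qquad\text{where}\quad\rho=\min\left\{\frac1\varepsilon,\sqrt{\frac b\varepsilon}\right\}.$$

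*Proof.* For the upper bound, apply Theorem 5. Since $K\le2n$, we have $L_1=O(\ln n)$, and also $L_1\le L_2=O(b)$. Thus $H=O(\rho\ln n)$ and $G^2=O((b/\varepsilon)^4)=O(n^{4/5})$. The factor $(n+1)^{2G^2}$ is absorbed in $C_2$.

For the lower bound, let $\theta=1/\ln(1/\varepsilon)$, and let $J$ be the largest integer with $K=4J+4\le\theta\rho/75$. Because $\rho\ge\varepsilon^{-1/2}$, a small enough $\varepsilon_0$ ensures that $\theta\le1/2$ and $J\ge\theta\rho/600\ge2$. Also $17J\le1/\varepsilon\le n$. Put

$$g=\lceil2K/b\rceil,\qquad a_i=2^{\lfloor(i-1)/g\rfloor}.$$

The total demand is at most $K2^{b/2}\le2^b$. For each $i$, we have $\sum_{j>i}a_i/a_j\le2g-1$. Hence

$$\Lambda\le4Kg\le4K+\frac{8K^2}b\le\frac{12\theta}{75\varepsilon}<\frac\theta{6\varepsilon}.$$

Since $J^\theta\le e$, Theorem 1 gives $N(n,b,\varepsilon)\ge(J/(2e))^{2n}n^{-36J}$. The last factor is absorbed in $C_1$ because $J\le n^{1/5}$. □

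For example, let $\varepsilon=n^{-a}$ for a fixed $0<a\le1/10$, and let $n\to\infty$. If the total demand is at most $n^2$, the worst-case number of inequalities is $(1/\varepsilon)^{(1+o(1))n}$. If it is at most $2^{1/\varepsilon}$, the number is $(1/\varepsilon)^{(2+o(1))n}$.

We now consider classes of a prescribed size.

**Corollary 8.** *Fix an integer $q\ge2$. Suppose that a class of valid inequalities for 2-ULS has at most $q^{2n}2^{o(n)}$ members for every $n$-period demand vector. For all sufficiently large $n$, there are demands and nonnegative costs for which the MC relaxation, together with the entire class, has a relative gap greater than $1/(312\,q\ln(6q))$.*

*Proof.* Apply Theorem 1 with $J=6q$, $\theta=1/\ln J$, and $a_i=3^i$. Then $J^{1-\theta}/2=3q/e>q$, and $\Lambda\le2K\le52q$. □

For these demands, Theorem 5 gives a family of $q^{2n}2^{o(n)}$ inequalities with gap $O((\log q)/q)$. Corollary 8 applies to every class indexed by a bounded number of periods and subsets of periods, however its coefficients are computed from the demands. No extension of the two-echelon inequalities of this form can be exact, or even have a worst-case gap that vanishes as $n$ grows.

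## 5. Three-Period Instances

We recall the two-echelon inequalities of Zhang et al. (2012, Theorem 2). Choose $0\le k\le l\le n$ and sets $T_1\subseteq[1,k]$, $[k+1,l]\subseteq T_2\subseteq[1,l]$, and $T_3\subseteq T_2$. Let $\psi_j$ be the second-echelon demand in the longest run of consecutive elements of $T_2$ starting at $j$, with $\psi_j=0$ for $j\notin T_2$. The inequality is

$$\sum_{j\in[1,k]\setminus T_1}x^1_j+\sum_{j\in T_1}(d^1_{jk}+d^2_{jl}-\psi_j)y^1_j+\sum_{j\in T_2\setminus T_3}x^2_j+\sum_{j\in T_3}\psi_jy^2_j\ge d^1_{1k}+d^2_{1l}.\tag{10}$$

Zhang et al. (2012, §4.1.1) show that every point of $\mathcal M$ satisfies (1)–(4) and (10). The next result proves their conjecture, in particular for the positive demands assumed in their facet analysis.

**Proposition 9.** *If $n=3$ and $d^2_1>0$, then (1)–(4), $0\le y\le1$, and (10) describe $\operatorname{conv}(\mathcal S)$.*

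*Proof.* See Appendix A. □

**Example 1.** The assumption $d^2_1>0$ cannot be dropped. Let $d^1=0$ and $d^2=(0,1,1)$, and set all six setup variables to $1/2$. Write $(u,v)$ for the route through period $u$ at the first echelon and period $v$ at the second. Split $d^2_2$ equally between $(1,1)$ and $(2,2)$, and split $d^2_3$ equally between $(1,2)$ and $(3,3)$. This gives a point of $\mathcal M$ with $x^1_2=1/2$ and $x^2_2=1$.

The valid inequality $y^1_1+y^2_2\ge1$ is tight at this point. Every plan at which it is tight has $y^2_2=0$ or $y^1_1=0$, and so has $x^2_2\le x^1_2$. Hence the point is not in $\operatorname{conv}(\mathcal S)$.

## 6. Conclusions

We determined, up to logarithmic factors in the base and for sufficiently long horizons, how many inequalities in the natural variables are needed to guarantee a given gap for 2-ULS. With one echelon, two choices per order suffice to describe the convex hull. With two echelons, the worst-case number of choices grows roughly as $\varepsilon^{-1/2}$ for small demands and as $\varepsilon^{-1}$ for rapidly growing ones, even when the MC formulation is available.

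These are worst-case statements with unoptimized constants, and they are consistent with the small gaps observed in computations. They concern the size of a class and do not imply that separation is hard. It remains open whether the logarithmic factors can be removed, and whether the exponent for $m$ echelons is $mn$.

## Appendix A. Proof of Proposition 9

In this appendix, write $(X_t,Y_t,A_t)$ for $(x^1_t,y^1_t,d^1_t)$ and $(x_t,y_t,a_t)$ for $(x^2_t,y^2_t,d^2_t)$. Consider a point satisfying the stated constraints. Since $a_1>0$, inequalities (10) with $l=1$ give $Y_1=y_1=1$. Define

$$\mu=\min\{Y_2,y_2\},\quad\kappa=\min\{x_2,a_2\mu\},\quad q=\min\{x_3,a_3Y_3\},$$

$$\beta=x_3+\min\{x_2,(a_2+a_3)\mu\},\quad\zeta=\min\{\beta,a_2\mu+a_3\},$$

$$r=\min\{x_2-\kappa,\ a_3y_2,\ a_3-x_3\}\ge0.$$

Inequality (10) with $k=0$, $l=2$, and $T_3=\{2\}$ gives $x_2+x_3\le a_2y_2+a_3$. Together with (4), this implies $x_2-r\le a_2y_2$. Considering the two possible values of $\kappa$, we also obtain $\kappa+r+x_3\ge\zeta$.

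*Step 1: Bounds on the first echelon.* Eliminating $X_1$ from (10) by (1) gives the following inequalities.

| | Inequality | $(k,l)$ | $T_1$ |
|---|---|---|---|
| (i) | $X_3\le A_3Y_3+q$ | $(3,3)$ | $\{3\}$ |
| (ii) | $X_2\le(A_2+A_3)Y_2+\kappa+a_3Y_2$ | $(3,3)$ | $\{2\}$ |
| (iii) | $X_2\le(A_2+A_3)Y_2+\beta$ | $(3,3)$ | $\{2\}$ |
| (iv) | $X_2+X_3\le(A_2+A_3)Y_2+A_3Y_3+\beta$ | $(3,3)$ | $\{2,3\}$ |
| (v) | $X_2+X_3\le A_2Y_2+A_3+\beta$ | $(2,3)$ | $\{2\}$ |
| (vi) | $X_2+X_3\le A_2Y_2+A_3+a_2\mu+a_3$ | $(2,2)$ | $\{2\}$ |

Here we use $T_2\subseteq\{3\}$ in (i), $T_2\subseteq\{2\}$ in (ii) and (vi), and $\{3\}\subseteq T_2\subseteq\{2,3\}$ in (iii)–(v). In each case, $T_3$ ranges over the subsets of $T_2\cap\{2\}$.

Because $\kappa+a_3Y_2\le a_2\mu+a_3$, inequalities (ii) and (iii) imply

$$X_2\le(A_2+A_3)Y_2+\min\{\kappa+a_3Y_2,\zeta\}.\tag{A1}$$

We also claim that

$$X_2+X_3\le A_2Y_2+A_3\min\{1,Y_2+Y_3\}+\min\{\kappa+a_3Y_2+q,\zeta\}.\tag{A2}$$

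If $Y_2+Y_3\le1$, then $\kappa+a_3Y_2+q\le a_2\mu+a_3$, and (A2) follows from (i), (ii), and (iv). If $Y_2+Y_3>1$, it follows from (v) and (vi), because then $\kappa+a_3Y_2+q\ge\zeta$. Indeed, the left-hand side is at least $\beta$ when $q=x_3$, and at least $\kappa+a_3\ge\zeta$ when $q=a_3Y_3$.

*Step 2: Allocation to demands.* There are nonnegative numbers with $X_2=\alpha+\alpha_2+P'+P$ and $X_3=\alpha_3+Q$ that satisfy the four systems

- $\alpha\le A_2Y_2$;
- $\alpha_2\le A_3Y_2$, $\alpha_3\le A_3Y_3$, $\alpha_2+\alpha_3\le A_3$;
- $P'\le\kappa$;
- $P\le a_3Y_2$, $Q\le q$, $P+Q\le r+x_3$.

To see this, note that each system defines a polymatroid in the coordinates of periods 2 and 3. The Minkowski sum of polymatroids is the polymatroid of the sum of their rank functions (Schrijver 2003, Chapter 44). Its three rank inequalities follow from (i), (A1), (A2), and $\zeta\le\kappa+r+x_3$.

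*Step 3: A random plan.* Draw $\omega$ uniformly from the unit interval. Order every demand in period 1 at each echelon it passes through, with the following exceptions.

- Order $A_2$ in period 2 if $A_2\omega<\alpha$.
- Order $A_3$ in period 2 if $A_3\omega<\alpha_2$, and in period 3 if $A_3(1-\omega)<\alpha_3$.
- Order $a_2$ in period 2 at the first echelon if $a_2\omega<P'$, and at the second echelon if $a_2\omega<x_2-r$.
- Order $a_3$ in period 3 at both echelons if $a_3(1-\omega)<Q$. Otherwise, the first echelon uses period 2 if $a_3\omega<P$. The second uses period 2 if $a_3\omega<r$, and period 3 if $r\le a_3\omega<r+x_3-Q$.

We have $P'\le x_2-r$ and $P\le r+x_3-Q\le a_3-Q$. Hence the first echelon never orders a demand later than the second, and the mean quantities are those of the given point.

The first-echelon setups in periods 2 and 3 are needed only when $\omega<Y_2$ and $1-\omega<Y_3$, respectively. The second-echelon setup in period 2 is needed only when $\omega<y_2$. By (4), the one in period 3 is needed with probability at most $y_3$. Adding unused setups makes the mean equal to the given point, which therefore lies in $\operatorname{conv}(\mathcal S)$. □
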